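# Fundamental Limits of Ill-Conditioned Distributed Covariance Estimation via a Residual Strong Data Processing Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents hold different coordinates of the same Gaussian samples, and each sends one message to a server. We ask how many bits are needed to estimate the covariance matrix to *relative* error $\varepsilon$ in every direction. With pooled data, conditioning has no effect on the sample complexity of this task. Under a feature split it changes the communication cost, and not monotonically. Take two agents of dimensions $d_1\ge d_2$, with whitened marginals and approximately known canonical correlations. For small $\varepsilon$, the total cost is $\Theta((d_1^2+d_2\Lambda)/\varepsilon^2)$ bits, where $\Lambda=\log\det(e\Sigma/\lambda_{\min}(\Sigma))$ and $\Sigma$ is the conditional covariance of the first agent's features given the second's. Thus one nearly perfect canonical correlation is expensive, while a full set of equally strong ones is not. For any number of agents, we also determine each agent's budget, up to universal constants, when only a bound $\kappa$ on the condition number is known. Our main tool is a residual strong data processing inequality for Gaussian channels with a Haar-distributed state. Its coefficient is asymptotically exactly $1/\Lambda$, uniformly in the number of samples. Finally, for two agents of equal dimension, a second round reduces the cost from $d^2\varepsilon^{-2}\log\kappa$ to $d^2(\varepsilon^{-2}+\log\kappa)$.

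## 1 Introduction

Whitening, discriminant analysis and the estimation of a precision matrix all depend on the directions in which a covariance matrix $C$ is small. For such tasks the appropriate guarantee is

$$(1-\varepsilon)C\preceq \widehat C\preceq(1+\varepsilon)C. \tag{1}$$

For pooled Gaussian data, the sample covariance achieves (1) from $O(d/\varepsilon^2)$ samples, however close $C$ is to singular.

We study (1) in the feature-split model of Rahmani, Yassaee and Aref [1]. Agent $k$ sees $d_k$ of the $d$ coordinates of every sample and sends $B_k$ bits to a server. An agent can remove any ill-conditioning within its own block by a local change of basis. A nearly exact linear relation *between* agents is different, because none of them can see it. Two questions follow:

1. Does ill-conditioning carry a one-time cost, or must it be paid for again on every sample?
2. Which property of the spectrum determines this cost?

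We show that with simultaneous messages the cost recurs on every sample, even when the size of the small eigenvalues is known in advance. It is governed by a log-determinant of the conditional covariance.

The conditional strong data processing inequality (C-SDPI) of [1] bounds what a message reveals about the other agent's data. That bound weakens as the correlation grows. We need to bound what a message reveals about the small residual *left over after* the other agent's data are taken into account. Our inequality for this residual strengthens as one canonical correlation approaches one.

### 1.1 Prior works

#### 1.1.1 Prior Works on Distributed Covariance Estimation

The estimation of correlations from compressed observations goes back to Zhang and Berger [2]. Hadar and Shayevitz [3] constructed estimators for Gaussian correlations. For two scalars whose correlation $\rho$ is approximately known, Hadar, Liu, Polyanskiy and Shayevitz [4] proved that the local minimax risk with $B$ bits has order $(1-\rho^2)^2/B$. In that case relative accuracy costs nothing extra as $\rho\to1$.

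For additive operator-norm error, [1] established the budget $\widetilde\Theta(dd_k/\varepsilon^2)$ and showed that interaction helps when the dimensions are unbalanced. The C-SDPI has since been applied to sparse cross-covariances [5] and to private estimation [6].

For the guarantee (1) with condition number $\kappa$, the lower bound of [1] gives $dd_k/\varepsilon^2$. Finely quantizing the samples gives the upper bound $dd_k\varepsilon^{-2}\log\kappa$. We know of no earlier lower bound in this model in which the conditioning multiplies $\varepsilon^{-2}$. As we show, neither of these two bounds is tight in general.

An unknown *scale* is known to cause logarithmic costs in norm sketching [7] and adaptive mean estimation [8]. Our argument for a one-dimensional agent in Section 5.4 is of that kind. Our main lower bound holds when all scales are known and only the *directions* are unknown.

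#### 1.1.2 Prior Works on Side Information and Projections

Our inequality can be read as a converse for Wyner–Ziv coding [9] when the encoder does not know the orientation of the side information. It is related in spirit to Marstrand's projection theorem [13] and to the aligned image sets of Davoodi and Jafar [14]: fine structure cannot be aligned with many directions at once. The argument of [14] assumes a bounded joint density for the sequence of channel coefficients. Here one state is held fixed over arbitrarily many samples. Our proof uses the Hessian formula for mutual information in Gaussian channels [15, 16].

Our two-agent scheme uses the Körner–Marton idea of decoding a sum from linear hashes [10], which was developed for Gaussian sources in [11]. Covariance estimation from modulo-reduced samples is studied in [12].

### 1.2 Main Contributions

- We define a residual SDPI coefficient and show that it lies between $1/(2\Lambda)$ and $4/\Lambda$ for a Haar state. It is $(1+o(1))/\Lambda$ when $\Lambda$ is large compared with the dimension (Theorem 3.2).
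- For two agents and every profile of canonical correlations, we determine the total communication up to universal constants and an additive term independent of $\varepsilon$ (Theorems 4.1 and 4.2).
- For any number of agents and condition number at most $\kappa$, we show that the necessary and sufficient budgets are, up to universal constants,
$$\frac{d_k^2+d_k(d-d_k)\log\kappa}{\varepsilon^2}+d_k^2\log\kappa$$
(Theorem 4.4).
- We give a two-round protocol whose dependence on $\kappa$ is additive (Theorem 7.1). Interaction therefore saves an unbounded factor even for balanced dimensions.

### 1.3 Paper Structure

Section 2 collects known tools, and Section 3 proves the residual inequality. Section 4 states the estimation results. Their lower and upper bounds are proved in Sections 5 and 6. Section 7 treats interaction, and Section 8 lists what remains open.

### 1.4 Notations

Logarithms are natural, information is measured in nats, and budgets are measured in bits. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Standard basis vectors are $\mathbf e_i$. Samples form the rows of data matrices. A vector or matrix is *standard* if its entries are independent $\mathcal N(0,1)$ variables.

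## 2 Preliminaries

### 2.1 Gaussian Channels

**Lemma 2.1** (C-SDPI with tensorization [1, Section 3]). *Let $W$ be a standard $m\times p$ matrix, and let $M$ be generated from $W$. Let $U$ be a state independent of $(W,M)$, and suppose $\|A_U\|\le1$. Let $W'=WA_U^\top+N$, where, given $(U,W,M)$, the rows of $N$ are i.i.d. $\mathcal N(0,I-A_UA_U^\top)$. Then*
$$I(M;W'\mid U)\le\|\mathbb E A_U^\top A_U\|\;I(M;W).$$

**Lemma 2.2** ([16, Lemma 4]; see also [15]). *Let $\xi$ be a random vector with finite fourth moments, and let $N$ be standard and independent of $\xi$. For $S\succ0$, put $\mathcal I(S)=I(\xi;S^{1/2}\xi+N)$ and $\Phi=\operatorname{Cov}(\xi\mid S^{1/2}\xi+N)$. Then $\mathcal I$ is twice differentiable, and for symmetric $S_1,S_2$,*
$$D\mathcal I[S_1]=\tfrac12\mathbb E\operatorname{tr}(S_1\Phi),\qquad D^2\mathcal I[S_1,S_2]=-\tfrac12\mathbb E\operatorname{tr}(S_1\Phi S_2\Phi).$$

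### 2.2 Concentration and Quantization

**Lemma 2.3** ([1, Proposition F.2]). *Let $\xi\in\mathbb R^a$ and $\xi'\in\mathbb R^b$ be centered $O(1)$-sub-Gaussian vectors, possibly dependent. For $n\ge a+b$ independent copies of the pair,*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\xi_i\xi_i'^\top-\mathbb E\xi\xi'^\top\Big\|\lesssim\sqrt{\frac{a+b}{n}}.$$

We use the usual volume bounds for the unit ball of an $n$-dimensional normed space. For $\tau\le1$, it contains a $\tau$-separated set of size at least $\tau^{-n}$ and has a $\tau$-cover of size at most $(3/\tau)^n$.

Define the triangularly dithered quantizer
$$Q_\Delta(x)=\Delta\operatorname{round}(x/\Delta+U+U'),$$
where $U,U'$ are independent and uniform on $[-\frac12,\frac12]$. It is applied entrywise, with fresh dither each time. This quantizer is classical [17] and was used for covariance estimation in [18]. The next two lemmas are verified in Appendix A.

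**Lemma 2.4.** *For every $x$, the error $Q_\Delta(x)-x$ has mean zero, variance $\Delta^2/4$, and absolute value at most $3\Delta/2$.*

**Lemma 2.5.** *If $\Gamma\succeq I_s$, then at most $(5r+5)^{ns}(\det\Gamma)^{n/2}$ matrices $L\in\mathbb Z^{n\times s}$ satisfy $\|L\Gamma^{-1/2}\|_F\le r\sqrt{ns}$.*

*In particular, take $n$ samples of a centered Gaussian $p$-vector with covariance at most $2I$. For $\Delta\le1$, their $Q_\Delta$-quantizations can be sent in $O(np\log(2/\Delta))$ bits, except with probability $e^{-np}$.*

## 3 Residual Strong Data Processing Inequality

Let $X$ be a standard $m\times p$ matrix. Let $V=[v_1,\dots,v_p]$ be an independent Haar orthogonal matrix, which serves as the state for all $m$ samples. For $t\in[0,\infty)^p$, define the output $G$ and the normalized residual $W$ column by column:

$$G_i=\sqrt{1-e^{-t_i}}\,Xv_i+e^{-t_i/2}N_i,\qquad Xv_i=\sqrt{1-e^{-t_i}}\,G_i+e^{-t_i/2}W_i. \tag{2}$$

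Here the $N_i$ are independent standard vectors. The matrix $W$ is standard and independent of $(G,V)$. Given $(G,V)$, each sample has covariance $\Sigma=V\operatorname{diag}(e^{-t_i})V^\top$.

A *message* $M$ is a finite-valued random variable generated from $X$ alone, possibly with independent randomness. Put
$$f_i(t)=\mathbb E\big\|\mathbb E[W_i\mid M,G,V]\big\|^2,\qquad R(t)=I(M;X\mid G,V).$$
Thus $f_i\in[0,m]$ is the part of the energy of the $i$th residual that the message explains.

**Definition 3.1** (Residual SDPI coefficient). For $t$ with $t_1=\max_i t_i$, set
$$\eta_m(t)=\sup_{M:\,R(t)>0}\frac{f_1(t)}{2R(t)},\qquad \Lambda(t)=\sum_{i=1}^p(1+t_1-t_i)=\log\det\frac{e\Sigma}{\lambda_{\min}(\Sigma)}.$$

**Theorem 3.2.** *For all $m,p\ge1$ and all such $t$,*
$$\frac1{2\Lambda(t)}\le\eta_m(t)\le\frac4{\Lambda(t)},\qquad |\Lambda(t)\eta_m(t)-1|\lesssim\sqrt{\frac p{\Lambda(t)}}. \tag{3}$$

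*Example.* Take $p=2$ and $t=(T,0)$. The C-SDPI coefficient of (2) is $(1-e^{-T})/2$, which tends to $1/2$. The residual coefficient is asymptotic to $1/T$.

**Remark 3.3.** A uniform signed permutation, as used in [1], gives the same C-SDPI coefficient as a Haar state. It does not suffice here.

To see this, take $m=1$ and let $M$ list the parities of $\lfloor e^{t_1/2}X_l\rfloor$ for $l\le p$. Then $R\le p\log2$. If $V$ is a signed permutation, the receiver learns $(-1)^{\lfloor u+W_1\rfloor}$, where $u=\sqrt{e^{t_1}-1}\,G_1$. By Cauchy–Schwarz, $f_1\ge\mathbb E\phi(u)^2$ for the nonzero continuous periodic function $\phi(a)=\mathbb E[W_1(-1)^{\lfloor a+W_1\rfloor}]$. Hence $f_1$ stays bounded away from zero as $t_1\to\infty$.

### 3.1 An Identity from Rotation Invariance

Fix $M$. Let $\Psi=I_{mp}-\operatorname{Cov}(\operatorname{vec}W\mid M,G,V)$, with $m\times m$ blocks $\Psi_{ij}$, and put $a_{ij}=\mathbb E\|\Psi_{ij}\|_F^2$. The law of total variance gives $\mathbb E\operatorname{tr}\Psi_{ii}=f_i$. Also $a_{ij}\le mp+\mathbb E\|W\|_F^4$, uniformly in $t$. Write $\partial_i=\partial/\partial t_i$.

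**Lemma 3.4.** *For $t\in(0,\infty)^p$,*
$$\sum_i f_i\le2R,\qquad \partial_iR=-\tfrac12f_i,\qquad \partial_jf_i=a_{ij}-\mathbb 1_{i=j}f_i. \tag{4}$$
*If $t_j<t_1$ and $r=e^{t_j-t_1}$, then*
$$f_1=rf_j+(1-r)\,\mathbb E\operatorname{tr}\big(\Psi_{11}\Psi_{jj}+\Psi_{1j}^2\big). \tag{5}$$

*Proof.* Any law $Q$ satisfies $\|\mathbb E_Q\xi\|^2\le2D(Q\|\mathcal N(0,I))$, by the Donsker–Varadhan inequality with a linear test function. Applying this to the law of $W$ given $(M,G,V)$ proves the first claim.

For a $p\times p$ matrix $S\succ0$, define
$$\mathcal I(S)=I(X;XVS^{1/2}+N\mid M,V).$$
At $S=\operatorname{diag}(e^{t_i}-1)$, this observation is equivalent to $G$. Since $I(X;G\mid V)=\frac m2\sum_it_i$, the chain rule gives
$$R(t)=I(M;X)-\frac m2\sum_it_i+\mathcal I(S).$$

Apply Lemma 2.2 to $\operatorname{vec}(XV)$ given $(M,V)$, with matrix $S\otimes I_m$. The first two derivatives are bounded in terms of fourth moments, so they commute with the average over $(M,V)$. The posterior covariance has blocks
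$$\Phi_{ij}=e^{-(t_i+t_j)/2}(\mathbb 1_{i=j}I_m-\Psi_{ij}). \tag{6}$$
The first derivative is $\partial_i\mathcal I=\frac12e^{t_i}\mathbb E\operatorname{tr}\Phi_{ii}=\frac12(m-f_i)$. Differentiating again gives
$$\partial_jf_i=-\mathbb 1_{i=j}(m-f_i)+\mathbb E\|\mathbb 1_{i=j}I_m-\Psi_{ij}\|_F^2=a_{ij}-\mathbb 1_{i=j}f_i.$$
This proves (4).

Because $V$ is Haar and independent of $(X,M)$, we have $\mathcal I(OSO^\top)=\mathcal I(S)$ for every orthogonal $O$. Rotate the diagonal matrix $S$ in the $(1,j)$ plane. With $c=e^{t_1}-e^{t_j}$, its derivatives at angle zero are
$$\dot S=c(\mathbf e_1\mathbf e_j^\top+\mathbf e_j\mathbf e_1^\top),\qquad \ddot S=2c(\mathbf e_j\mathbf e_j^\top-\mathbf e_1\mathbf e_1^\top).$$
Invariance gives $D\mathcal I[\ddot S]+D^2\mathcal I[\dot S,\dot S]=0$. By Lemma 2.2, this reads
$$\mathbb E\operatorname{tr}\Phi_{jj}-\mathbb E\operatorname{tr}\Phi_{11}=c\,\mathbb E\operatorname{tr}(\Phi_{11}\Phi_{jj}+\Phi_{1j}^2).$$
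Substitute (6) and multiply by $e^{t_j}$:
$$(m-f_j)-r(m-f_1)=(1-r)\Big(m-f_1-f_j+\mathbb E\operatorname{tr}(\Psi_{11}\Psi_{jj}+\Psi_{1j}^2)\Big).$$
The terms containing $m$ cancel, and (5) remains. ∎

### 3.2 Proof of Theorem 3.2

The functions $f_i$ and $R$ are continuous on $[0,\infty)^p$, so for the upper bounds we may assume that all $t_i>0$. By (4), $R$ is nonincreasing in every coordinate, and $f_i$ is nondecreasing in every coordinate other than $t_i$.

**Step 1: a differential inequality.** By Cauchy–Schwarz, the expectation in (5) is at most $\frac12(a_{11}+a_{jj})+a_{1j}$. Hence $2f_1\le2rf_j+a_{11}+a_{jj}+2a_{1j}$. Using (4), we obtain, whenever $t_j<t_1$,
$$f_1-\partial_1f_1\le(1+2r)f_j+\partial_jf_j+2\partial_jf_1. \tag{7}$$

For a bounded function $F$, write $\bar F(t)=\int_0^\infty e^{-h}F(t+h\mathbf e_1)\,dh$. The uniform bound on $a_{ij}$ allows differentiation under this integral. Apply (7) at $t+h\mathbf e_1$ and integrate against $e^{-h}$. The left side integrates to $f_1(t)$, and $r$ only decreases with $h$. Therefore
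$$f_1\le(1+2e^{t_j-t_1})\bar f_j+\partial_j\bar f_j+2\partial_j\bar f_1. \tag{8}$$
We also have $\sum_i\bar f_i\le2\bar R\le2R$ and $\partial_j\bar R=-\bar f_j/2$.

**Step 2: integration along a path.** For $w\ge0$, let $A_w=\{j:t_j<t_1-w\}$. Raise the coordinates in $A_w$ to $t_1-w$, one at a time, and call the endpoint $t^w$. While coordinate $j$ moves, integrate (8) with respect to $t_j$.

Along the path, $f_1$ is at least its initial value. The integral of $\partial_j\bar f_j$ is at most the value of $\bar f_j$ at the end of stage $j$, which is at most $\bar f_j(t^w)$. The integrals of $\bar f_j=-2\partial_j\bar R$ and of $\partial_j\bar f_1$ telescope. Thus
$$f_1(t)\sum_j(t_1-t_j-w)_+\le2(1+2e^{-w})\big(\bar R(t)-\bar R(t^w)\big)+\sum_{j\in A_w}\bar f_j(t^w)+2\bar f_1(t^w). \tag{9}$$

At $w=0$, the last two terms total at most $4\bar R(t^0)$. This gives $(\Lambda-p)f_1(t)\le6R(t)$. All coordinates of $t^0$ are equal, so by symmetry
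$$pf_1(t)\le pf_1(t^0)=\sum_if_i(t^0)\le2R(t).$$
Adding the two bounds gives
$$\Lambda(t)f_1(t)\le8R(t), \tag{10}$$
which is $\eta_m\le4/\Lambda$.

**Step 3: the sharp constant.** Put $\omega=\sqrt{\Lambda/p}$. By (10), we may assume $\omega\ge6$. For $w\in[\omega,2\omega]$, the sum on the left of (9) is at least
$$\Lambda-p(1+2\omega)\ge\Lambda(1-3/\omega)>0.$$
In particular, $A_w$ is nonempty, so $\Lambda(t^w+h\mathbf e_1)\ge\omega$. Then (10) gives $\bar f_1(t^w)\le8R(t)/\omega$.

For almost every $w$, we have $\frac{d}{dw}\bar R(t^w)=\frac12\sum_{j\in A_w}\bar f_j(t^w)$. The average of $\sum_{j\in A_w}\bar f_j(t^w)$ over $[\omega,2\omega]$ is therefore at most $2R(t)/\omega$. Averaging (9) over this interval yields
$$\Lambda\eta_m\le\frac{1+2e^{-\omega}+9/\omega}{1-3/\omega}=1+O(1/\omega).$$

**Step 4: the lower bounds.** Consider the observation $\sqrt{\theta e^{t_1}}X+N'$, where $\theta>0$ and $N'$ is independent and standard. Given $(G,V)$, it observes $W_i$ at signal-to-noise ratio $\theta e^{t_1-t_i}$. Hence
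$$f_1=\frac{m\theta}{1+\theta},\qquad 2R=m\sum_i\log(1+\theta e^{t_1-t_i})\le m\big(\Lambda-p+p\log(1+\theta)\big).$$
Increasingly fine finite quantizations of this observation approach the same $f_1$, by martingale convergence, and have no larger $R$. Taking $\theta=1$ gives $\eta_m\ge1/(2\Lambda)$. Taking $\theta=\Lambda/p$ gives $\Lambda\eta_m\ge1-O(\sqrt{p/\Lambda})$. ∎

## 4 Application: Distributed Covariance Estimation to Relative Error

### 4.1 Problem formulation

There are $K\ge2$ agents and $m$ i.i.d. samples of $z=(x_1,\dots,x_K)\sim\mathcal N(0,C)$, where $x_k\in\mathbb R^{d_k}$ and $d=\sum_kd_k$. Agent $k$ sees the samples of $x_k$ and sends one of at most $2^{B_k}$ messages. The server computes $\widehat C$ from the messages.

An estimate is *$\varepsilon$-accurate* if it satisfies (1). A scheme is $\varepsilon$-accurate on a class if, for every $C$ in the class, its estimate is $\varepsilon$-accurate with probability at least $2/3$. Throughout, $0<\varepsilon\le1/200$.

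Our lower bounds allow any $m$ and public randomness. Our schemes use $m=O(d/\varepsilon^2)$ and only private randomness.

We first take two agents, with $d_1\ge d_2$. Fix a profile $0<\gamma_1\le\dots\le\gamma_{d_2}\le1$, and put $\gamma_i=1$ for $i>d_2$. Let $\mathcal G(\gamma)$ be the class of covariance matrices with identity diagonal blocks whose canonical correlations $\rho_1\ge\dots\ge\rho_{d_2}$ satisfy
$$\gamma_i/2\le1-\rho_i\le2\gamma_i.$$
These correlations are the singular values of the off-diagonal block. Define
$$\Lambda_k=\sum_{i=1}^{d_k}\log\frac{e\gamma_i}{\gamma_1}.$$
Up to a universal factor, $\Lambda_k$ equals $\log\det(e\Sigma_k/\lambda_{\min}(\Sigma_k))$, where $\Sigma_k$ is the conditional covariance of $x_k$ given the other block.

### 4.2 Minimax Lower Bounds

**Theorem 4.1.** *Every $\varepsilon$-accurate scheme on $\mathcal G(\gamma)$ satisfies*
$$B_k\gtrsim\frac{d_k^2+(d-d_k)\Lambda_k}{\varepsilon^2},\qquad k=1,2.$$
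*The bound on $B_k$ holds even if the server sees the other agent's samples exactly.*

### 4.3 Achievability

**Theorem 4.2.** *There is an $\varepsilon$-accurate scheme on $\mathcal G(\gamma)$ with*
$$B_1+B_2\lesssim\frac{d_1^2+d_2\Lambda_1}{\varepsilon^2}+d^2\log\frac e{\gamma_1}.$$

**Corollary 4.3.** *If $\varepsilon^2\log(e/\gamma_1)\le1$, the optimal total communication on $\mathcal G(\gamma)$ is $\Theta((d_1^2+d_2\Lambda_1)/\varepsilon^2)$.*

*Example.* Let $d_1=d_2=p$. Suppose that $j\ge1$ canonical correlations are about $1-\gamma_1$ and the rest are at most $1/2$. The cost is
$$\Theta\Big(\frac{p^2+p(p-j)\log(1/\gamma_1)}{\varepsilon^2}\Big).$$
For $p\ge2$, a single nearly exact relation multiplies the well-conditioned cost by the order of $\log(1/\gamma_1)$. Further relations make the problem cheaper, and at $j=p$ the factor disappears. The condition number has order $1/\gamma_1$ throughout.

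### 4.4 Multi-Agent Scenario

For $\kappa\ge4$, let $\mathcal C_\kappa=\{C:\kappa^{-1}I\preceq C\preceq I\}$. Here the marginals and the spectrum are both unknown. Put
$$\beta_k=\frac{d_k^2+d_k(d-d_k)\log\kappa}{\varepsilon^2}+d_k^2\log\kappa.$$

**Theorem 4.4.** *For all $K\ge2$ and all $d_1,\dots,d_K$, every $\varepsilon$-accurate scheme on $\mathcal C_\kappa$ has $B_k\gtrsim\beta_k$. This holds even if the server sees all other agents' samples. Conversely, one scheme achieves $B_k\lesssim\beta_k$ for all $k$ simultaneously.*

Plain fine quantization is therefore optimal for an agent holding at most half of the features. An agent holding almost all of them can do better.

## 5 Proof of Lower Bounds via Residual SDPI

Fix an agent, with dimension $p$, features $x$, message $M$ and budget $B$. Give the server the sample matrix $Y$ of the remaining $q=d-p$ features $y$. If there is public randomness, all information quantities below are conditioned on it.

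### 5.1 Construction of the Hard Families

Let $\gamma$ be a profile with $\gamma_i=1$ for $i>\min(p,q)$. Put $t_i=\log(1/\gamma_i)$ for $i\le p$, and $\delta=100\varepsilon\le1/2$. Following the common-randomness idea behind the scalar local bound of [4], we separate a common component and perturb what remains.

Let $g,w\in\mathbb R^p$ and $w'\in\mathbb R^q$ be jointly Gaussian and individually standard. Take $g$ independent of $(w,w')$, and let $\mathbb Eww'^\top=\delta D$ with $\|D\|\le1$. For an orthogonal matrix $V$, set
$$v_i^\top x=\sqrt{1-\gamma_i}\,g_i+\sqrt{\gamma_i}\,w_i,\qquad y_i=\sqrt{1-\gamma_i}\,g_i+\sqrt{\gamma_i}\,w_i', \tag{11}$$
with $y_i=w_i'$ for $i>p$. Call the resulting covariance $C_{V,D}$. Its diagonal blocks are identities.

The covariance of $(g,w,w')$ lies between $(1-\delta)I$ and $(1+\delta)I$. Therefore
$$\tfrac12C_{V,0}\preceq C_{V,D}\preceq\tfrac32C_{V,0}. \tag{12}$$
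For a matrix with identity diagonal blocks, the $\min(p,q)$ smallest eigenvalues are the numbers $1-\rho_i$. Hence (12) implies $C_{V,D}\in\mathcal G(\gamma)$.

Draw $V$ from the Haar measure and reveal it to the server. Whatever $D$ is, the sample matrices $(X,G,W)$ then follow (2), and $R(t)\le B\log2$.

### 5.2 Averaged Fano Method

We use two families. In the first, $D=\mathbf e_1b^\top$ and we set $n=q$. In the second, $D=b\mathbf e_1^\top$ and we set $n=p$. In both, $b$ lies in the unit ball of $\mathbb R^n$.

For $i\le\min(p,q)$, let
$$\xi_i=\frac{v_i^\top x-y_i}{\sqrt{2\gamma_i}}=\frac{w_i-w_i'}{\sqrt2}.$$
For $q<i\le p$, let $\xi_i=v_i^\top x$, and for $p<i\le q$, let $\xi_i=-y_i$. These linear forms are known to the server and are orthonormal under $C_{V,0}$. In either family,
$$\mathbb E\xi_1\xi_j=\mathbb 1_{j=1}-c_j\delta b_j\qquad(j\le n),$$
with known constants $c_j\in\{1,\frac12,\frac1{\sqrt2}\}$.

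By (12), an $\varepsilon$-accurate estimate determines the covariance matrix of the $\xi_i$ to within $3\varepsilon/2$ in operator norm. It therefore determines $b$ to within $3\varepsilon/\delta<1/32$.

As in the averaged Fano method of [1], let $b=Ob_0$, where $O$ is an independent Haar matrix revealed to the server. Take $b_0$ uniform on a $\frac1{16}$-separated subset of the unit ball of size at least $16^n$. Fano's inequality gives
$$I(b_0;M,Y\mid V,O)\ge\tfrac23n\log16-\log2\ge n.$$

The matrix $Y$ is a function of $(G,W')$. Also, $(M,G,V)$ is independent of $(b_0,O)$, and $W'$ is independent of $(G,V,O,b_0)$. The chain rule therefore gives
$$n\le I(b_0;W'\mid M,G,V,O)\le I(M;W'\mid G,V,O,b_0). \tag{13}$$

### 5.3 Applying the Two Inequalities: Proof of Theorem 4.1

In the second family, $\mathbb Ebb^\top\preceq I/p$. Apply Lemma 2.1 given $(G,V)$, with state $(O,b_0)$. Then (13) gives $p\le\delta^2R(t)/p$, so
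$$B\gtrsim p^2/\varepsilon^2. \tag{14}$$

In the first family, $W'$ depends on $W$ only through $W_1$. Put $T=(W_1+N'')/\sqrt2$, with $N''$ independent and standard. We may generate $W'$ as $\sqrt2\,\delta\,Tb^\top$ plus independent Gaussian noise with row covariance $I-2\delta^2bb^\top$. Lemma 2.1, again applied given $(G,V)$, bounds the right side of (13) by $2\delta^2I(M;T\mid G,V)$.

Together, $G_1$ and $T$ form a Gaussian observation of $Xv_1$ with posterior variance $e^{-t_1}/2$. Its sufficient statistic is the output in (2) with $t_1$ increased by $\log2$. Consequently,
$$q\le2\delta^2\big(R(t)-R(t+\mathbf e_1\log2)\big). \tag{15}$$
By (4) and (10), the right side equals
$$\delta^2\int_0^{\log2}f_1(t+h\mathbf e_1)\,dh\le\frac{8\delta^2(\log2)R(t)}{\Lambda(t)}\le\frac{4\delta^2B}{\Lambda(t)}.$$
Hence
$$B\gtrsim q\Lambda(t)/\varepsilon^2. \tag{16}$$
For agent $k$ we have $\Lambda(t)=\Lambda_k$, so (14) and (16) prove the theorem. ∎

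### 5.4 The Lower Bound in Theorem 4.4

If $\gamma_1\ge4/\kappa$, the eigenvalues of $C_{V,D}$ lie in $[2/\kappa,2]$. Thus $C_{V,D}/2\in\mathcal C_\kappa$. Rescaling does not affect (1), so (14)–(16) apply.

For $p\ge2$, take $\gamma_1=4/\kappa$ and all other $\gamma_i=1$. Then $\Lambda(t)=p+(p-1)\log(\kappa/4)\gtrsim p\log\kappa$, and (16) gives $B\gtrsim pq\varepsilon^{-2}\log\kappa$.

For $p=1$, apply (15) with $t_1=i\log2$ for $i=0,\dots,\lfloor\log_2\kappa\rfloor-2$. The encoder is the same in each case, so the right sides telescope. Their sum is at most $2\delta^2B\log2$, which gives the same bound.

It remains to show $B\gtrsim p^2\log\kappa$. This follows from the bounds above if $p=1$ or $\kappa\le10^4$. Otherwise, put $a=\lfloor p/2\rfloor$, $a'=p-a$ and $\tau=3/\sqrt\kappa$. Take independent standard vectors $u\in\mathbb R^a$, $u'\in\mathbb R^{a'}$ and $y$, and set
$$x=(u,\;Fu+\tau u')/\sqrt3,\qquad\|F\|\le1.$$
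The map $(u,u')\mapsto(u,Fu+\tau u')$ has squared norm at most $3$, and its inverse has squared norm at most $3/\tau^2$. The covariance of $(x,y)$ therefore belongs to $\mathcal C_\kappa$.

Let $F$ be uniform on a $2\tau$-separated subset of the operator-norm ball, of size at least $(2\tau)^{-aa'}$. For any two members, some linear form has variances differing by a factor of at least $5$. An accurate estimate thus identifies $F$. Since $Y$ is independent of $(F,M)$, Fano's inequality gives
$$B\log2\ge\tfrac23aa'\log(\sqrt\kappa/6)-\log2\gtrsim p^2\log\kappa.$$
∎

## 6 Achievable Schemes

### 6.1 The Upper Bound in Theorem 4.4

Put $\Delta=\kappa^{-1/2}$. By Lemma 2.5, $Q_\Delta$ costs $O(\log\kappa)$ bits per coordinate. Each use of Lemma 2.3 below holds with probability $0.99$, by Markov's inequality, once the constant in the sample size is large enough. Every batch has at least a large constant times $K$ samples, so the total probability of overflow in Lemma 2.5 is also below $0.01$.

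**No dominant agent.** Suppose that all $d_k\le d/2$. The agents send $\tilde z=Q_\Delta(z)$ for $O(d/\varepsilon^2)$ samples. The server outputs the empirical second moment minus $\Delta^2I/4$.

Since $C\succeq\Delta^2I$, the vector $C^{-1/2}\tilde z$ is $O(1)$-sub-Gaussian. Lemmas 2.3 and 2.4 show that the estimate is $\varepsilon$-accurate. Agent $k$ uses $O(dd_k\varepsilon^{-2}\log\kappa)=O(\beta_k)$ bits.

**A dominant agent.** Suppose that $p=d_1>d/2$. Write $x=x_1$, and let $y$ contain the other $q=d-p$ features. Put $\alpha=c\varepsilon$ for a small constant $c$. The scheme uses three disjoint batches, and all parts of the messages are sent together.

*Batch 1: local covariance.* Agent 1 computes the sample covariance of $O(p/\alpha^2)$ samples. It describes this matrix to within $\alpha/(2\kappa)$, using $O(p^2\log(\kappa/\alpha))$ bits. After symmetrization, this gives an $\alpha$-accurate estimate $\widehat C_{11}$ of its block.

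Set $u=\widehat C_{11}^{-1/2}x$. On fresh samples, its covariance $C_u$ is within $2\alpha$ of $I$. Write $y=Au+w$, where $w\sim\mathcal N(0,\Sigma)$ is independent of $u$. Then $\|A\|\le2$ and $\Delta^2I\preceq\Sigma\preceq I$.

*Batch 2: regression matrix.* On $n=O(d/\alpha^2)$ samples, Agent 1 sends only the coarse vectors $u^\circ=Q_1(u)$. It also sends an approximation $\widehat T$, within $\alpha\Delta$, of
$$T=\frac1n\sum uu^{\circ\top}.$$
This uses the coarse data as instrumental variables; a related device appears in [3]. Since $\mathbb ET=C_u$, Lemma 2.3 gives $\|T\|\le2$ and $\|\widehat T^{-1}\|\le2$. The cost is $O(np+p^2\log(\kappa/\alpha))$ bits.

The other agents send $\tilde y=Q_\Delta(y)=y+\zeta$. The server sets $\widehat A=(\frac1n\sum\tilde yu^{\circ\top})\widehat T^{-1}$. Then
$$\Sigma^{-1/2}(\widehat A-A)\widehat T=\frac1n\sum\Sigma^{-1/2}(w+\zeta)u^{\circ\top}+\Sigma^{-1/2}A(T-\widehat T).$$
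The first term has mean zero, because $w$ is independent of $u^\circ$ and $\zeta$ is conditionally centered. Its two factors are $O(1)$-sub-Gaussian, so its norm is $O(\alpha)$. The second term has norm at most $2\alpha$. Hence
$$\|\Sigma^{-1/2}(\widehat A-A)\|\lesssim\alpha. \tag{17}$$

*Batch 3: residual covariance.* On $O(q/\alpha^2)$ samples, the agents send $Q_\Delta(u)$ and $Q_\Delta(y)$. The vector $\tilde w=Q_\Delta(y)-\widehat AQ_\Delta(u)$ has covariance
$$\Sigma+(A-\widehat A)C_u(A-\widehat A)^\top+\tfrac{\Delta^2}4(I+\widehat A\widehat A^\top).$$
The server subtracts the last term, which it knows, from the empirical second moment of $\tilde w$. By (17), $\Sigma^{-1/2}\tilde w$ is $O(1)$-sub-Gaussian and the middle term is at most $O(\alpha^2)\Sigma$. The result $\widehat\Sigma$ is therefore $O(\alpha)$-accurate.

*Output.* The server returns the covariance of $(\widehat C_{11}^{1/2}\hat u,\ \widehat A\hat u+\hat w)$, where $\hat u\sim\mathcal N(0,I)$ and $\hat w\sim\mathcal N(0,\widehat\Sigma)$ are independent. In the coordinates $(u,\Sigma^{-1/2}(y-Au))$, both this matrix and $C$ are within $O(\alpha)$ of the identity. For small $c$, this proves (1).

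Agent 1 sends
$$O\Big(p^2\log\frac\kappa\varepsilon+\frac{pd+pq\log\kappa}{\varepsilon^2}\Big)=O(\beta_1)$$
bits. Every other agent has $d_k<d/2$ and sends $O(dd_k\varepsilon^{-2}\log\kappa)=O(\beta_k)$ bits. ∎

### 6.2 Estimating the Covariance from a Sum

The next lemma applies Körner–Marton coding to a linear image of the whole sample.

**Lemma 6.1.** *Fix $s$, $\ell$, and a list of at most $2^{B_0}$ matrices $\Gamma\succeq I_s$ with $\log\det\Gamma\le\ell$. Suppose that the server knows $H=[H_1,\dots,H_K]\in\mathbb R^{s\times d}$ and that agent $k$ knows $H_k$. There is a scheme using $n=O(d/\varepsilon^2)$ samples and*
$$O\big(n(s\log K+\ell)+B_0\big)$$
*bits per agent that is $\varepsilon$-accurate with probability at least $0.9$ whenever*
$$H^\top H\succeq C^{-1}\quad\text{and}\quad HCH^\top\preceq\Gamma\ \text{ for some listed }\Gamma. \tag{18}$$

*Proof.* Put $\Delta=K^{-1/2}$. Agent $k$ forms the integer matrix $L_k$ whose rows are the samples of $Q_\Delta(H_kx_k)/\Delta$. The rows of $L=\sum_kL_k$ have the form $\sqrt K(Hz+\zeta)$. Given $z$, the vector $\zeta$ is centered, has covariance $I/4$, and is $O(1)$-sub-Gaussian.

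Under (18), $\mathbb E\|L\Gamma^{-1/2}\|_F^2\le2Kns$. So with probability at least $0.98$, the matrix $L$ belongs to
$$\mathcal S=\{L'\in\mathbb Z^{n\times s}:\|L'\Gamma^{-1/2}\|_F\le10\sqrt{Kns}\text{ for some listed }\Gamma\}.$$
Lemma 2.5 gives $\log|\mathcal S|\lesssim n(s\log K+\ell)+B_0$.

All entries of members of $\mathcal S$ have absolute value at most $10\sqrt{Kns}\,e^{\ell/2}$. Choose the least prime $\pi$ exceeding twice this bound, and the least integer $a$ with $\pi^a>|\mathcal S|^2$. A uniformly random linear map $\mathbb F_\pi^{n\times s}\to\mathbb F_\pi^a$ is injective on $\mathcal S$ with positive probability, by a union bound over pairs. Fix such a map $h$ in advance.

Agent $k$ sends $h(L_k)$, which meets the stated budget. The server adds the messages and recovers $L$ whenever $L\in\mathcal S$. From each row it computes $\tilde z=z+H^+\zeta$, where $H^+=(H^\top H)^{-1}H^\top$. It outputs
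$$\widehat C=\frac1n\sum\tilde z\tilde z^\top-\frac14(H^\top H)^{-1}.$$
This expression has mean $C$. By (18), $\|C^{-1/2}H^+\|\le1$, so $C^{-1/2}\tilde z$ is $O(1)$-sub-Gaussian. Lemma 2.3 completes the proof. ∎

### 6.3 Pilot Samples

Suppose that $\lambda I\preceq C\preceq2I$, with $\lambda\le1$ known. Let $P$ contain $s=O(d)$ pilot samples, and let $\widehat P=Q_{c\sqrt\lambda}(P)$ for a small constant $c$. Agent $k$ can send its columns of $\widehat P$ in $O(dd_k\log(e/\lambda))$ bits.

We use two standard facts [19, Theorems 4.4.5 and 4.6.1]. With probability $0.99$, the singular values of a standard $s\times d$ matrix lie within $O(\sqrt d)$ of $\sqrt s$. With the same probability, an $s\times d$ matrix of independent centered entries bounded by one has norm $O(\sqrt s+\sqrt d)$.

For suitable constants, it follows that with probability at least $0.9$ there is no overflow and
$$\|\widehat P-P\|\le\frac{\sqrt{s\lambda}}{100},\qquad \Omega:=\frac{PC^{-1/2}}{\sqrt s}\ \text{ has all singular values in }[0.9,1.1]. \tag{19}$$
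On this event, $\widetilde C=2\widehat P^\top\widehat P/s$ satisfies
$$C\preceq\widetilde C\preceq3C. \tag{20}$$

### 6.4 Proof of Theorem 4.2

If $d_1>2d_2$, then $\Lambda_1\gtrsim d_1\log(e/\gamma_1)$. The claim follows by applying Theorem 4.4 to $C/2$, with $\kappa=4/\gamma_1$.

Now suppose that $d_1\le2d_2$. The agents would like to subtract their nearly equal canonical coordinates, but they do not know the canonical directions. Instead, each computes the inner products of a new sample with its own pilot samples. These inner products do not depend on the choice of basis.

Use the pilots of Section 6.3 with $\lambda=\gamma_1/2$, and set
$$J=\operatorname{diag}(I_{d_1},-I_{d_2}),\qquad H=\frac{2\widehat PJ}{\sqrt{s\lambda}},\qquad\Gamma=I_s+H\widetilde CH^\top.$$
Each block $H_k$ depends only on agent $k$'s own quantized pilots. We have
$$HC^{1/2}=\frac2{\sqrt\lambda}\Big(\Omega\,C^{1/2}JC^{1/2}+\frac{(\widehat P-P)JC^{1/2}}{\sqrt s}\Big). \tag{21}$$

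The symmetric matrix $C^{1/2}JC^{1/2}$ is similar to $JC$. In canonical coordinates, $JC$ splits into an identity block of size $d_1-d_2$ and the blocks
$$\begin{pmatrix}1&\rho_i\\-\rho_i&-1\end{pmatrix},$$
whose eigenvalues are $\pm\sqrt{1-\rho_i^2}$. Thus the singular values of $C^{1/2}JC^{1/2}$ are $\sqrt{1-\rho_i^2}$, each taken twice, together with $d_1-d_2$ ones. Moreover, $\lambda\le1-\rho_i^2\le4\gamma_i$.

On the event (19), the second term inside the parentheses in (21) has norm at most $0.015\sqrt\lambda$. Every singular value of $HC^{1/2}$ is therefore at least $1$. Those corresponding to index $i$ are at most $7\sqrt{\gamma_i/\gamma_1}$. Together with (20), this proves (18) and
$$\log\det\Gamma\le2\sum_{i=1}^{d_1}\log(1+147\gamma_i/\gamma_1)\le10\Lambda_1.$$

The matrix $\Gamma$ is determined by the pilot messages, which have $B_0=O(d^2\log(e/\gamma_1))$ bits in total. List all its possible values with $\log\det\Gamma\le10\Lambda_1$, and apply Lemma 6.1 to fresh samples. The hash is fixed in advance, so each agent sends its pilots and its hash in one message.

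The success probability is at least $0.8$. Since $s\lesssim d\lesssim\Lambda_1$, the total cost is
$$O\Big(\frac{d\Lambda_1}{\varepsilon^2}+d^2\log\frac e{\gamma_1}\Big).$$
As $d\le3d_2$, this is the required bound. ∎

## 7 Interactive Covariance Estimation

Now let the agents write on a public board, from which the server computes its estimate.

### 7.1 Upper bound

**Theorem 7.1.** *There is a two-round $\varepsilon$-accurate protocol on $\mathcal C_\kappa$ with total communication*
$$O\Big(d^2\log\kappa+\frac{d^2K\log K}{\varepsilon^2}\Big).$$

*Proof.* In the first round, the agents post the pilots of Section 6.3 with $\lambda=1/\kappa$. Everyone can then compute $H=\sqrt3\,\widetilde C^{-1/2}$. By (20), condition (18) holds with the single matrix $\Gamma=3I_d$. In the second round, apply Lemma 6.1 to fresh samples, with $s=d$, $\ell=d\log3$ and $B_0=0$. ∎

### 7.2 Interaction Makes the Cost of Conditioning Additive

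Take two agents with $d_1=d_2\ge2$. By Theorem 4.4, simultaneous messages cost $\Theta(d^2\varepsilon^{-2}\log\kappa)$ bits. So does a single message from one agent to the other. Two rounds cost only
$$O\big(d^2(\varepsilon^{-2}+\log\kappa)\big).$$

Further rounds cannot improve this order. The packing in Section 5.4 applies to the entire transcript and gives the term $d^2\log\kappa$. The interactive Fano bound of [1, Section 7] gives the term $d^2/\varepsilon^2$, since its hard instances lie within $O(\varepsilon)$ of the identity.

## 8 Conclusion

In relative-error estimation from split features, an agent pays for the directions that it must describe finely without knowing which one matters. The residual SDPI measures this cost by $\log\det(e\Sigma/\lambda_{\min}(\Sigma))$, with an asymptotically sharp constant. It yields matching bounds for every two-agent profile of canonical correlations when $\varepsilon$ is small, and for every agent under a condition-number constraint.

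Two questions remain open. We have not determined the best dependence on $K$ in Theorem 7.1. Also, our schemes are analyzed only for Gaussian data, and the scheme for a dominant agent uses the independence of Gaussian regression residuals.

## References

1. M. R. Rahmani, M. H. Yassaee and M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.
2. Z. Zhang and T. Berger. Estimation via compressed information. *IEEE Trans. Inf. Theory*, 1988.
3. U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 2019.
4. U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
5. J. Y. Tan and G. Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.
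6. Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070, 2026.
7. D. M. Kane, J. Nelson and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.
8. T. T. Cai and H. Wei. Distributed adaptive Gaussian mean estimation with unknown variance: interactive protocol helps adaptation. *Ann. Statist.*, 2022.
9. A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.
10. J. Körner and K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 1979.
11. D. Krithivasan and S. S. Pradhan. Lattices for distributed source coding: jointly Gaussian sources and reconstruction of a linear function. *IEEE Trans. Inf. Theory*, 2009.
12. E. Romanov and O. Ordentlich. Spiked covariance estimation from modulo-reduced measurements. arXiv:2110.01150, 2021.
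13. J. M. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. *Proc. London Math. Soc.*, 1954.
14. A. G. Davoodi and S. A. Jafar. Aligned image sets under channel uncertainty: settling conjectures on the collapse of degrees of freedom under finite precision CSIT. *IEEE Trans. Inf. Theory*, 2016.
15. M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.
16. G. Reeves, H. D. Pfister and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.
17. R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Trans. Inf. Theory*, 1993.
18. J. Chen, M. K. Ng and D. Wang. Quantizing heavy-tailed data in statistical estimation: (near) minimax rates, covariate quantization, and uniform recovery. *IEEE Trans. Inf. Theory*, 2024.
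19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proofs of the Quantization Lemmas

*Proof of Lemma 2.4.* Write $x/\Delta=j+u$, with $j\in\mathbb Z$ and $|u|\le1/2$. The rounded value is $j-1$, $j$ or $j+1$, with respective probabilities
$$\tfrac12(\tfrac12-u)^2,\qquad\tfrac34-u^2,\qquad\tfrac12(\tfrac12+u)^2.$$
Its offset from $j$ has mean $u$ and second moment $\frac14+u^2$. All three claims follow. ∎

*Proof of Lemma 2.5.* The unit cubes centered at the integer matrices in question have disjoint interiors. Since $\Gamma\succeq I$, they lie in the same ellipsoid with $r$ replaced by $r+\frac12$. That ellipsoid has volume at most
$$\big(\sqrt{2\pi e}\,(r+\tfrac12)\big)^{ns}(\det\Gamma)^{n/2},$$
which proves the count.

For the second claim, $\mathbb P(\chi^2_{np}>5np)\le e^{-np}$. Outside an event of this probability, the quantized sample matrix divided by $\Delta$ is an integer matrix of Frobenius norm $O(\sqrt{np}/\Delta)$. Apply the count with $\Gamma=I$. ∎
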